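# Universal Approximators as Orbits: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kratsios characterized the universal approximators on a separable function space homeomorphic to an infinite-dimensional Banach space: every network must be the starting point of a dense orbit consisting entirely of networks. On a Banach space the dynamics can be chosen linear. The known proof rests on Grivaux's theorem on prescribed orbits, and through it on the theorems of Ansari–Bernal and Salas. We give a short proof which assumes none of these results and uses only the Hahn–Banach theorem, Baire's theorem and the Neumann series. The dense orbit comes from one explicit formula for polynomials.

**Keywords:** Universal Approximation, Hypercyclic Operators, Topological Mixing, Prescribed Orbits.

**Mathematics Subject Classification (2020):** 47A16, 68T07, 41A65.

## 1 Introduction

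The universal approximation theorems of [10] and [16] state that particular families of neural networks are dense in particular function spaces. In [17, Theorem 2.2], Kratsios gave a dynamical description of this property which is valid for any architecture. On a separable space homeomorphic to an infinite-dimensional Banach space, the networks are dense exactly when each of them has a dense orbit made of networks, under a suitable continuous map.

The proof in [17] selects a dense linearly independent sequence of networks. It then applies the theorem of Grivaux [12] (see also [14, Theorem 8.24]) that, in a Banach space, the terms of any dense linearly independent sequence form an orbit of a bounded operator. The difficulty lies in this cited theorem, whose standard proof has three parts.

(a) The identity plus a weighted backward shift has a dense orbit [19], and is even mixing [13]. In the streamlined treatment of [21, Section 2.1], one proves by a determinant recursion that the Hankel matrices $(1/(j+k-1)!)_{j,k\le n}$ are invertible, estimates the solutions of the associated linear systems, and passes from $e^B$ to $I+B$ by a similarity. See also [2, Theorem 2.2], [11] and [18].

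(b) A biorthogonal system carries such an operator to any separable infinite-dimensional Banach space. This gives the theorem of Ansari [1] and Bernal-González [3].

(c) A back-and-forth construction produces an automorphism taking a dense orbit onto the prescribed set [12], [20, Section 2].

An alternative to (a) and (b), given in [22], uses Dvoretzky's theorem and the asymptotics of Laguerre polynomials.

In this work we prove the characterization from first principles. The main simplification is that the whole of (a) is replaced by the explicit formula (2.2), so there is no linear system to solve or estimate. We also need no biorthogonal system and no auxiliary sequence space. Finally, the orbit only has to lie inside the set of networks, so (c) reduces to a forward recursion with one choice at each step.

### 1.1 Neural Networks on Function Spaces

We recall the terminology of [17].

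**Definition 1.1 (Architecture).** A *function space* $\mathcal X$ is a pointed $T_0$ space whose elements are equivalence classes of functions between two fixed sets. An *architecture* on $\mathcal X$ is a non-empty subset $\mathcal F\subseteq\mathcal X$ together with an associative operation on $\mathcal X$, called the *networking function*. Its set of *networks* $\mathcal{NN}^{\mathcal F}$ consists of all finite products of members of $\mathcal F$ and constant functions in $\mathcal X$.

**Definition 1.2 (Universal Approximator).** We call $\mathcal F$ a *universal approximator* when $\mathcal{NN}^{\mathcal F}$ is dense in $\mathcal X$.

**Remark 1.3 (Conventions).** The scalar field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\mathbb N=\{0,1,\dots\}$. A bounded operator is *hypercyclic* if it has a dense orbit. A continuous self-map $\phi$ is *mixing* if, for all non-empty open sets $U$ and $W$, the set $\phi^n(U)$ meets $W$ for every large $n$.

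### 1.2 Organization of Paper

Section 2.1 contains the characterization and its entire proof. Section 2.2 records an existence result which comes out of the same argument. Appendix A contains a lemma used only in Section 2.2.

## 2 Universal Approximation via Translation of Polynomials

We identify a dense subspace of a Banach space with the polynomials, in such a way that translation is a bounded operator. We show that this operator has a dense orbit, and then move that orbit into the set of networks.

Several ideas here are inherited. Dense orbits of translations go back to Birkhoff [7], and Chan and Shapiro [9] found them on spaces where translation is a compact perturbation of the identity. The use of the identity plus a shift comes from [19, 1, 3]. The Baire argument is Birkhoff's transitivity argument [14, Theorem 1.16], and Step 3 is the forward half of Grivaux's construction [12]. Our contribution is formula (2.2), an approximate two-point Hermite interpolation of which we know no earlier use for this purpose, and the short route through Steps 1 and 2 which it permits.

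### 2.1 Characterization

**Theorem 2.1** ([17, Theorem 2.2]). *Let $\mathcal F$ be an architecture on a separable function space $\mathcal X$ which is homeomorphic to an infinite-dimensional Banach space. The following are equivalent:*

*(i) $\mathcal F$ is a universal approximator.*

*(ii) For every $\sigma\in\mathcal{NN}^{\mathcal F}$ there is a continuous map $\phi:\mathcal X\to\mathcal X$ such that $\{\phi^n(\sigma)\}_{n\in\mathbb N}$ is contained in $\mathcal{NN}^{\mathcal F}$ and is dense in $\mathcal X$.*

*Moreover, $\phi$ can be chosen to be a mixing homeomorphism. If $\mathcal X$ is itself a Banach space, then $\phi$ can in addition be chosen to be a hypercyclic bounded linear operator when $\sigma\neq0$, and an affine map when $\sigma=0$.*

**Remark 2.2.** The condition $\sigma\neq0$ in the linear statement is omitted in [17]. It is necessary, since every linear map fixes $0$.

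**Proof.** The set $\mathcal{NN}^{\mathcal F}$ is non-empty, so (ii) implies (i). For the converse, we first prove the following.

> **Claim.** Let $D$ be a dense subset of a separable infinite-dimensional Banach space $E$, and let $\sigma\in D\setminus\{0\}$. There is an invertible mixing bounded operator $T$ on $E$ such that $\{T^n\sigma\}_{n\in\mathbb N}$ is contained in $D$ and is dense in $E$.

We use the Hahn–Banach theorem twice, in the same form. For any linearly independent sequence $(y_n)_{n\in\mathbb N}$ in $E$, there are functionals $f_n$ of norm one with

$$
f_n(y_k)=0\quad(k<n),\qquad f_n(y_n)=\operatorname{dist}\bigl(y_n,\operatorname{span}\{y_k:k<n\}\bigr)>0. \tag{2.1}
$$

In particular, $f_0(y_0)=\|y_0\|$.

*Step 1: A translation operator on $E$.* Choose linearly independent unit vectors $(e_n)_{n\in\mathbb N}$ whose span $V$ is dense, and let $(f_n)$ be the functionals given by (2.1). Put $V_n=\operatorname{span}\{e_0,\dots,e_n\}$ and $V_{-1}=\{0\}$, and define

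$$
Bx=\sum_{k\ge1}3^{-k}f_k(x)\,e_{k-1},\qquad S=I+B.
$$

Since $\|B\|\le 1/2$, the operator $S$ is invertible.

By (2.1), $Be_0=0$, and for $n\ge1$ the vector $Be_n$ lies in $V_{n-1}$ and has a non-zero coefficient on $e_{n-1}$. Hence $B(V_n)=V_{n-1}$. Starting from $b_0=e_0$, we may therefore choose $b_n\in V_n$ with $Bb_n=b_{n-1}$. By induction $b_n\notin V_{n-1}$, so $(b_n)$ is an algebraic basis of $V$.

Identify $V$ linearly with $\mathbb K[t]$ by matching $b_n$ with the binomial polynomial $\binom tn$. We have $Sb_0=b_0$ and $Sb_n=b_n+b_{n-1}$ for $n\geq1$. Pascal's rule $\binom tn+\binom t{n-1}=\binom{t+1}n$ then gives

$$
(Sp)(t)=p(t+1)\qquad(p\in V).
$$

*Step 2: Translation is mixing.* Let $p,q\in V$, and fix a positive integer $d$ larger than both degrees. For $n\ge1$ put

$$
r_n(t)=\Bigl(1-\frac tn\Bigr)^{d}p(t)+\Bigl(\frac tn\Bigr)^{d}q(t-n). \tag{2.2}
$$

Substituting $t+n$ for $t$ gives

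$$
(S^nr_n)(t)=\Bigl(-\frac tn\Bigr)^{d}p(t+n)+\Bigl(1+\frac tn\Bigr)^{d}q(t).
$$

The coefficients of $q(t-n)$ and $p(t+n)$ are $O(n^{d-1})$. Therefore

$$
r_n\to p\qquad\text{and}\qquad S^nr_n\to q
$$

coefficientwise. All these polynomials lie in the finite-dimensional space $V_{2d-1}$, so both limits hold in the norm of $E$. Since every non-empty open set meets $V$, the operator $S$ is mixing.

Let $(W_j)$ be a countable base of non-empty open subsets of $E$. By mixing, each open set $\bigcup_{n}S^{-n}(W_j)$ is dense. The intersection of these sets consists exactly of the vectors with dense orbit, and by Baire's theorem it is a dense $G_\delta$-set.

*Step 3: Moving an orbit into $D$.* Since $\sigma\ne0$, we can choose a vector $x_0$ with dense orbit so close to $\sigma$ that $\|\sigma-x_0\|<\|x_0\|/2$. The vectors $x_n=S^nx_0$ are linearly independent. Indeed, if one of them lay in the span of its predecessors, that finite-dimensional span would contain the whole dense orbit. Let $(g_n)$ be the functionals given by (2.1) for $(x_n)$.

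Choose vectors $v_0,v_1,\dots$ successively so that

$$
\|v_n\|<2^{-n-1}\qquad\text{and}\qquad z_n:=x_n+\sum_{k=0}^{n}g_k(x_n)\,v_k\in D. \tag{2.3}
$$

For $n=0$ take $v_0=(\sigma-x_0)/\|x_0\|$, which gives $z_0=\sigma$. For $n\geq1$ a choice exists because $g_n(x_n)>0$: as $v_n$ ranges over its permitted ball, $z_n$ ranges over an open ball, and that ball meets $D$.

Now define

$$
Jx=x+\sum_{k\ge0}g_k(x)\,v_k .
$$

By (2.3), $\|J-I\|<1$, so $J$ is invertible. Since $g_k(x_n)=0$ for $k>n$, we have $Jx_n=z_n$. Thus $T=JSJ^{-1}$ is invertible and mixing, and

$$
T^n\sigma=Jx_n=z_n\in D\qquad(n\in\mathbb N).
$$

This orbit is the image of a dense set under $J$, so it is dense. The Claim is proved.

*Step 4: Returning to $\mathcal X$.* Assume (i) and let $\sigma\in\mathcal{NN}^{\mathcal F}$. Take a homeomorphism $\Phi$ from $\mathcal X$ onto an infinite-dimensional Banach space $E$, which is necessarily separable. After composing $\Phi$ with a translation, we may assume that $\Phi(\sigma)\ne0$. Apply the Claim to the set $\Phi(\mathcal{NN}^{\mathcal F})$ and the vector $\Phi(\sigma)$. Then $\phi=\Phi^{-1}\circ T\circ\Phi$ is a mixing homeomorphism satisfying (ii).

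If $\mathcal X$ is a Banach space, take $\Phi$ to be the identity when $\sigma\ne0$, and a non-zero translation when $\sigma=0$. The map $\phi$ is then linear or affine, respectively. $\square$

As in [17, Corollary 2.3], it follows that two functions suffice to describe a universal approximator inside a given one.

**Corollary 2.3.** *In the setting of Theorem 2.1, let $\mathcal F$ be a universal approximator. For every $\sigma\in\mathcal{NN}^{\mathcal F}$, the set $\mathcal{NN}^{\mathcal F}$ contains a universal approximator of the form $\{\phi^n(\sigma)\}_{n\in\mathbb N}$ with $\phi$ continuous.*

**Proof.** The orbit in Theorem 2.1 (ii) is dense, and every architecture is contained in its own set of networks. $\square$

### 2.2 Existence

Steps 1 and 2 form a complete proof of the Ansari–Bernal theorem in its mixing form. They therefore also yield universal approximators when none is given in advance.

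**Corollary 2.4.** *Let $\mathcal X$ be as in Theorem 2.1, with any networking function. There are a mixing homeomorphism $\phi$ of $\mathcal X$ and a connected dense $G_\delta$-set $G\subseteq\mathcal X$ such that, for each $\sigma\in G$, the architecture $\{\phi^n(\sigma)\}_{n\in\mathbb N}$ is dense, and hence is a universal approximator.*

**Proof.** Let $\Phi:\mathcal X\to E$ be a homeomorphism onto an infinite-dimensional Banach space, and let $S$ be the operator of Step 1. The set $H$ of vectors with dense $S$-orbit is a dense $G_\delta$-set by Step 2, and it is connected by Lemma A.1. Take $\phi=\Phi^{-1}\circ S\circ\Phi$ and $G=\Phi^{-1}(H)$. $\square$

**Remark 2.5.** Every separable infinite-dimensional Fréchet space is homeomorphic to $\ell^2$ by the Anderson–Kadec theorem, and so is each of its open or closed convex subsets with non-empty interior; see [5, 6]. With these topological facts, Corollary 2.4 gives case (a) of the separate existence result [17, Theorem 2.18]. Its case (b), on compact manifolds, is not treated here.

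## 3 Conclusion

Theorem 2.1 recovers the dynamical characterization of universal approximators, including its linear form, over both scalar fields and without assuming any result from linear dynamics. The proof uses two series of rank-one operators. The first makes translation of polynomials bounded on the given space, where formula (2.2) shows it to be mixing. The second moves one of its dense orbits into the set of networks.

## A Technical Lemma

The following is the argument of Herrero [15], Bourdon [8] and Bès [4], specialized to our operator.

**Lemma A.1.** *For the operator $S$ of Step 1, the set $H$ of vectors with dense orbit is connected.*

**Proof.** Let $P$ be a non-zero polynomial, and write $P(S)=B^mQ(B)$ with $Q(0)\ne0$. The operator $B$ maps $V$ onto $V$. So does $Q(B)$, which is triangular on each $V_n$ with diagonal entries $Q(0)$. Thus $P(S)$ has dense range. Since it commutes with $S$, it maps $H$ into $H$.

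Fix $x\in H$ and let $L$ be the span of its orbit. We have just shown that $L\setminus\{0\}\subseteq H$. Since $L$ is a dense infinite-dimensional subspace, $L\setminus\{0\}$ is connected and dense in $E$. Hence $H$ has a dense connected subset, and is therefore connected. $\square$
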